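\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\emp}{\varnothing}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\cran}{\overline{ran}}
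\DeclareMathOperator{\caff}{\overline{aff}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\rint}{rint}

\title{On a Range Formula of Br\'ezis--Haraux Type:\\
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\small
\noindent\textbf{Abstract.}
We give a short proof of B\`ui's description of the closure and the
relative interior of the range of a linearly composite monotone operator
in a Hilbert space. The Br\'ezis--Haraux lemma is not assumed. The two
functional-analytic theorems behind it, uniform boundedness and weak
compactness, are both replaced by one inequality between regularized
solutions. The only prerequisite is Minty's theorem.

\medskip
\noindent\textbf{Keywords.}
Br\'ezis--Haraux theorem; monotone operator; range; regularization.

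\medskip
\noindent\textbf{2020 Mathematics Subject Classification.}
47H05; 47H04.
\end{quotation}

In \cite[Theorem~8]{Bui} B\`ui showed that, if $A$ is monotone, the
operators $B_k$ are $3^*$-monotone, the operators $L_k$ are linear and
possibly set-valued, and the composite sum below is maximally monotone,
then the sets
\begin{equation}
  \ran\Bigl(A+\sum_{k\in K}L_k^*\circ B_k\circ L_k\Bigr)
  \quad\text{and}\quad
  A\Bigl(\bigcap_{k\in K}L_k^{-1}(\dom B_k)\Bigr)
  +\sum_{k\in K}L_k^*(\ran B_k)
\end{equation}
have the same closure and the same relative interior. This contains both
forms of the Br\'ezis--Haraux theorem \cite[Th\'eor\`emes~3 et 4]{BH}.
The proof in \cite{Bui} is a reduction to \cite[Lemmes~1 et 1$'$]{BH},
where the analytic work is done. The classical method for that work is
to solve the regularized inclusions $w\in Mx_n+x_n/n$, bound $(x_n)$ by
the Banach--Steinhaus theorem, and extract a weakly convergent
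subsequence. Banach space versions are found in \cite{Chu,Reich}, and an
approach through convex representations of monotone operators in
\cite{PZ,Simons}.

The point of this note is that neither uniform boundedness nor the weak
topology is needed. The regularized solutions satisfy
$\scal{x_m}{x_n}\geq\norm{x_m}^2$ for $m\leq n$. Such a sequence either
converges in norm, which solves $w\in Mx$, or escapes to infinity along
a direction given by an explicit series, which cannot happen when $w$ is
a relative interior point. Moreover, the sequence lies by construction
in the relevant subspace, so relative interiors require no separate
lemma. The whole proof consists of Lemma~\ref{l:1},
Proposition~\ref{p:1}, and the computation in Theorem~\ref{t:1}. The
second theorem of \cite{Bui} is then obtained as well.

In what follows, $\HH$ denotes a real Hilbert space and the notation is
that of \cite{BC}. An operator $M\colon\HH\to2^{\HH}$ is \emph{monotone}
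if $\scal{x-y}{u-v}\geq0$ for all $(x,u)$ and $(y,v)$ in its graph
$\gra M$, and \emph{maximally monotone} if, in addition, no point can be
added to $\gra M$ without destroying this property. In that case
$\gra M\neq\emp$, and Minty's theorem \cite{Minty} states that
\begin{equation}
  \label{e:minty}
  (\forall\gamma>0)\quad\ran(\Id+\gamma M)=\HH.
\end{equation}
The tools that we avoid are not concealed in \eqref{e:minty}: a proof
of it from completeness alone is recalled in Remark~\ref{r:minty}.

\begin{notation}
For subsets $C$ and $E$ of $\HH$, we write $\caff C$ for the closed
affine hull of $C$, $\rint C$ for the interior of $C$ in $\caff C$, and
$C\simeq E$ when $\overline{C}=\overline{E}$ and $\rint C=\rint E$.
\end{notation}

We begin with the fact about sequences announced above.

\begin{lemma}
\label{l:1}
Let $(x_n)_{n\geq1}$ be a sequence in a closed vector subspace $V$ of
$\HH$ such that
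\begin{equation}
  \label{e:acute}
  \scal{x_m}{x_n}\geq\norm{x_m}^2\quad\text{whenever}\quad m\leq n,
\end{equation}
and such that $\sup_n\scal{x_n}{h}<+\infty$ for every $h\in V$. Then
$(x_n)_{n\geq1}$ converges in norm.
\end{lemma}

\begin{proof}
If the sequence is unbounded, take a subsequence $(y_j)_{j\geq1}$ with
$\norm{y_j}\geq2^j$ and set
\begin{equation}
  \label{e:h}
  h=\sum_{j\geq1}\frac{y_j}{\norm{y_j}^2}\in V.
\end{equation}
By \eqref{e:acute}, all the terms of the series
$\scal{y_k}{h}=\sum_j\scal{y_k}{y_j}/\norm{y_j}^2$ are nonnegative and
the first $k$ are at least $1$. Hence $\scal{y_k}{h}\geq k$ for every
$k$, a contradiction. The sequence is therefore bounded. Now
\eqref{e:acute} can be rewritten as
$\norm{x_n-x_m}^2\leq\norm{x_n}^2-\norm{x_m}^2$. Thus
$(\norm{x_n}^2)_{n\geq1}$ increases to a finite limit, and
$(x_n)_{n\geq1}$ is a Cauchy sequence.
\end{proof}

This gives a direct proof of the following statement, which in
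\cite[Corollary~5]{Bui} is deduced from the two lemmas of Br\'ezis and
Haraux.

\begin{proposition}
\label{p:1}
Suppose that $M\colon\HH\to2^{\HH}$ is maximally monotone, that
$\ran M\subset W\subset\HH$, and that
\begin{equation}
  \label{e:bh}
  (\forall v\in W)(\exists\,z\in\HH)\quad
  \inf_{(x,u)\in\gra M}\scal{x-z}{u-v}>-\infty.
\end{equation}
Then $\ran M\simeq E$ for $E=W$ and for $E=\conv W$.
\end{proposition}

\begin{proof}
Fix $w\in E$. For every $n\geq1$, \eqref{e:minty} provides
$(x_n,u_n)\in\gra M$ with $u_n=w-x_n/n$. Given $v\in W$ and $z$ as in
\eqref{e:bh}, the left-hand side of
\begin{align}
  \label{e:expand}
  \scal{x_n-z}{v-u_n}
  &=\scal{x_n-z}{v-w}+\frac{\scal{x_n-z}{x_n}}{n}\nonumber\\
  &\geq\scal{x_n-z}{v-w}+\frac{\norm{x_n}^2-\norm{z}^2}{2n}
\end{align}
is bounded above in $n$. Therefore
\begin{equation}
  \label{e:est}
  \sup_{n\geq1}\Bigl(\scal{x_n}{v-w}+\frac{\norm{x_n}^2}{2n}\Bigr)
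  <+\infty.
\end{equation}
Since the expression in parentheses is affine in $v$, \eqref{e:est}
holds for every $v\in E$. The choice $v=w$ gives $x_n/n\to0$, that is,
$u_n\to w$. Hence $\ran M\subset E\subset\cran M$, so that $\ran M$ and
$E$ have the same closure and the same closed affine hull.

Now suppose that $w\in\rint E$. The closed vector subspace $V=\caff E-w$
contains every $x_n=-n(u_n-w)$. If $h\in V$, then
$v=w+\varepsilon h\in E$ for some $\varepsilon>0$, and \eqref{e:est}
yields $\sup_n\scal{x_n}{h}<+\infty$. Furthermore, for $m<n$,
monotonicity gives
\begin{equation}
  \label{e:cp}
  0\leq mn\scal{x_n-x_m}{u_n-u_m}
  =(n-m)\scal{x_n-x_m}{x_m}-m\norm{x_n-x_m}^2,
\end{equation}
which implies \eqref{e:acute}. By Lemma~\ref{l:1}, $(x_n)_{n\geq1}$ has
a limit $x$. For every $(y,v)\in\gra M$, we have
$\scal{x-y}{w-v}=\lim\scal{x_n-y}{u_n-v}\geq0$, whence $w\in Mx$ by
maximality. Thus $\rint E\subset\ran M\subset E$, and taking interiors
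in the common closed affine hull gives $\rint E=\rint(\ran M)$.
\end{proof}

\begin{remark}
The ingredients above have the following origins.
\begin{enumerate}
\item
Condition \eqref{e:bh}, and its use to estimate regularized solutions,
are due to Br\'ezis and Haraux \cite{BH}. For recent estimates of the
infimum in \eqref{e:bh} by means of resolvents, see \cite{CM}.
\item
The passage from monotonicity to \eqref{e:acute}, and the Cauchy
argument for a sequence already known to be bounded, go back to Crandall
and Pazy \cite{CP}. They are familiar from the theory of the Yosida
approximation.
\item
What we have not seen elsewhere is the use of \eqref{e:acute} to prove
the boundedness itself. The series \eqref{e:h} is in the spirit of the
gliding hump proofs of the uniform boundedness principle; see
\cite{Sokal} and its references. Those proofs build a test vector
recursively and estimate a tail in order to control cancellation. Here
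\eqref{e:acute} rules out cancellation, and both steps disappear.
\end{enumerate}
\end{remark}

Some definitions are needed for the main theorem. A monotone operator
$B$ is \emph{$3^*$-monotone} if
\begin{equation}
  \label{e:3star}
  (\forall d\in\dom B)(\forall s\in\ran B)\quad
  \inf_{(y,v)\in\gra B}\scal{y-d}{v-s}>-\infty.
\end{equation}
Given a real Hilbert space $\GG$, an operator $L\colon\HH\to2^{\GG}$ is
\emph{linear} when $\gra L$ is a vector subspace, closed or not. Its
\emph{adjoint} $L^*\colon\GG\to2^{\HH}$, which is again linear, is
defined by
\begin{equation}
  \label{e:adj}
  u\in L^*v\quad\Longleftrightarrow\quad
  \bigl(\forall(x,y)\in\gra L\bigr)\;\;\scal{x}{u}=\scal{y}{v}.
\end{equation}

\begin{theorem}[{\cite[Theorem~8]{Bui}}]
\label{t:1}
Consider a monotone operator $A\colon\HH\to2^{\HH}$ and, for each $k$ in
a finite set $K$, a real Hilbert space $\GG_k$, a $3^*$-monotone
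operator $B_k\colon\GG_k\to2^{\GG_k}$, and a linear operator
$L_k\colon\HH\to2^{\GG_k}$. Put $D=\bigcap_{k\in K}L_k^{-1}(\dom B_k)$,
\begin{equation}
  M=A+\sum_{k\in K}L_k^*\circ B_k\circ L_k,
  \quad\text{and}\quad
  W=A(D)+\sum_{k\in K}L_k^*(\ran B_k).
\end{equation}
If $M$ is maximally monotone, then $D\neq\emp$ and $\ran M\simeq W$.
\end{theorem}

\begin{proof}
What remains is algebraic, and here we follow \cite{Bui}. Every
$(x,u)\in\gra M$ admits a decomposition
\begin{equation}
  \label{e:dec}
  u=r+\sum_{k\in K}u_k,\quad\text{with}\quad
  r\in Ax,\;\;y_k\in L_kx,\;\;v_k\in B_ky_k,\;\;u_k\in L_k^*v_k.
\end{equation}
In particular $x\in D$ and $u\in W$, so that $D\neq\emp$ and
$\ran M\subset W$. Fix $w\in W$ and write $w=p+\sum_{k\in K}q_k$ with
$z\in D$, $p\in Az$, $s_k\in\ran B_k$, and $q_k\in L_k^*s_k$. Choose
also $d_k\in(L_kz)\cap\dom B_k$. For $(x,u)$ as in \eqref{e:dec}, we
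have $y_k-d_k\in L_k(x-z)$ and $u_k-q_k\in L_k^*(v_k-s_k)$, and
\eqref{e:adj} gives
\begin{equation}
  \scal{x-z}{u-w}
  =\scal{x-z}{r-p}+\sum_{k\in K}\scal{y_k-d_k}{v_k-s_k}.
\end{equation}
The first term on the right is nonnegative and, by \eqref{e:3star}, each
of the others is bounded below independently of $(x,u)$. Hence
\eqref{e:bh} holds and Proposition~\ref{p:1} applies.
\end{proof}

\begin{remark}
The extension of Theorem~\ref{t:1} to reflexive Banach spaces noted in
\cite[Remark~9(iv)]{Bui}, which contains \cite[Theorem~5]{Pennanen},
follows in the same way, although there we do use weak compactness. Only
Proposition~\ref{p:1} needs attention. Renorm the reflexive space $\XX$
so that $\XX$ and $\XX^*$ are strictly convex \cite{Asplund}. The
duality map $\Delta\colon\XX\to\XX^*$, defined by
$\pair{x}{\Delta x}=\norm{x}^2=\norm{\Delta x}^2$, is then single-valued
and monotone, and $\Delta+\gamma M$ is surjective for every maximally
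monotone $M\colon\XX\to2^{\XX^*}$ and every $\gamma>0$
\cite{Rockafellar}. Take $(x_n,u_n)\in\gra M$ with
$u_n=w-\Delta x_n/n$. Since
$2\pair{x_n-z}{\Delta x_n}\geq\norm{x_n}^2-\norm{z}^2$, we get
\eqref{e:est} and $u_n\to w$ as before.

Let $w\in\rint E$. Then $\Delta x_n\in V$ and, for $m<n$, the right-hand
side of \eqref{e:cp} becomes
$(n-m)\pair{x_n-x_m}{\Delta x_m}
-m\pair{x_n-x_m}{\Delta x_n-\Delta x_m}$, so that
$\pair{x_n}{\Delta x_m}\geq\norm{x_m}^2$. If $(x_n)_{n\geq1}$ were
unbounded, it would have a subsequence with
$\norm{y_{j+1}}\geq2\norm{y_j}>0$, and
$h=\sum_j\Delta y_j/\norm{y_j}^2\in V$ would satisfy
\begin{equation}
  \pair{y_k}{h}\geq k-\sum_{j>k}\frac{\norm{y_k}}{\norm{y_j}}\geq k-1,
\end{equation}
contrary to \eqref{e:est}. Hence a subsequence converges weakly to some
$x$ and, since $u_n\to w$ in norm, maximality again gives $w\in Mx$.
\end{remark}

We turn to the second theorem of \cite{Bui}, on the Douglas--Rachford
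operator. For a maximally monotone $A\colon\HH\to2^{\HH}$, the operators
$J_A=(\Id+A)^{-1}$ and $R_A=2J_A-\Id$ are single-valued by monotonicity
and everywhere defined by \eqref{e:minty}.

\begin{theorem}[{\cite[Theorem~14]{Bui}}]
\label{t:2}
Given maximally monotone operators $A$ and $B$ on $\HH$, put
$T=\Id-J_A+J_B\circ R_A$. Let $\ran(\Id-T)\subset W\subset\HH$, and
assume that every $w\in W$ can be written as $w=a-b=p+q$ with
\begin{equation}
  \label{e:dr}
  \inf_{(y,u)\in\gra A}\scal{y-a}{u-p}>-\infty
  \quad\text{and}\quad
  \inf_{(y,u)\in\gra B}\scal{y-b}{u-q}>-\infty.
\end{equation}
Then $\ran(\Id-T)\simeq W\simeq\conv W$.
\end{theorem}

\begin{proof}
For $x\in\HH$, the pair $(y,u)=(J_Ax,x-J_Ax)$ lies in $\gra A$ and, for
all $a$ and $p$ in $\HH$,
\begin{equation}
  \label{e:pol}
  4\scal{y-a}{u-p}=\norm{x-(a+p)}^2-\norm{R_Ax-(a-p)}^2.
\end{equation}
The same holds for $B$. Taking $(a,p)=(J_Ax',x'-J_Ax')$ with $x'\in\HH$
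shows that $R_A$ is nonexpansive, and so is $R_B$. Thus
$M=\Id-T=(\Id-R_B\circ R_A)/2$ is monotone and continuous. It is
maximally monotone: if $\scal{x-y}{u-My}\geq0$ for every $y\in\HH$, then
taking $y=x+t(u-Mx)$ and letting $t\downarrow0$ gives $u=Mx$.

Now let $w=a-b=p+q$ satisfy \eqref{e:dr} and set $z=a+p$, so that
$b+q=a-p$ and $b-q=z-2w$. By \eqref{e:pol}, there are real constants
$\alpha$ and $\beta$ such that, for every $x\in\HH$,
\begin{align}
  \norm{x-z-2(Mx-w)}^2
  &=\norm{R_B(R_Ax)-(b-q)}^2\nonumber\\
  &\leq\norm{R_Ax-(a-p)}^2+\beta
  \leq\norm{x-z}^2+\alpha+\beta.
\end{align}
Expanding the left-hand side gives
$4\scal{x-z}{Mx-w}\geq-\alpha-\beta$, and Proposition~\ref{p:1} applies.
\end{proof}

Finally, we confirm that the one result quoted in the proofs of
Theorems~\ref{t:1} and~\ref{t:2} needs nothing beyond the completeness
of $\HH$.

\begin{remark}
\label{r:minty}
The following proof of \eqref{e:minty} is essentially that of Simons and
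Z\u{a}linescu \cite{SZ}. After scaling $M$ and translating its values,
it suffices to find $a\in\HH$ with $-a\in Ma$. The Fitzpatrick function
\cite{Fitzpatrick}
\begin{equation}
  F(x,u)=\scal{x}{u}-\inf_{(y,v)\in\gra M}\scal{x-y}{u-v}
\end{equation}
is a supremum of continuous affine functions on $\HH\times\HH$. By
maximal monotonicity, $F(x,u)\geq\scal{x}{u}$, with equality on
$\gra M$. Hence $f=F+\norm{\cdot}^2/2$ is nonnegative, lower
semicontinuous, and finite somewhere. The parallelogram law gives
$\norm{\xi-\eta}^2/4\leq f(\xi)+f(\eta)-2\inf f$ for all $\xi$ and
$\eta$ in $\HH\times\HH$, so a minimizing sequence converges to a
minimizer $(a,b)$. Let $(y,v)\in\gra M$. Comparing $f(a,b)$ with the
value of $f$ at $(1-t)(a,b)+t(y,v)$, using the convexity of $F$, and
letting $t\downarrow0$, we obtain
\begin{equation}
  \scal{y}{v}+\scal{a}{y-a}+\scal{b}{v-b}\geq F(a,b)\geq\scal{a}{b},
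\end{equation}
and therefore $\scal{y+b}{v+a}\geq\norm{a+b}^2$. By maximality,
$(-b,-a)\in\gra M$. The choice $(y,v)=(-b,-a)$ then gives $b=-a$, and so
$-a\in Ma$.
\end{remark}

\end{document}
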